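# Abstention Characterizes Efficient Curriculum Post-Training for Multi-Step Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth-increasing curriculum teaches a long chain of thought one step at a time, rewarding only the last token on each fresh prompt. Such curricula are known to be efficient when every step is chosen from a short list. We determine when they are efficient in general. For every Boolean class $\mathcal H$, chains with steps from $\mathcal H$ are learnable from a depth-increasing curriculum in polynomial time **if and only if** a single function in $\mathcal H$ is learnable in polynomial time with abstention under arbitrary covariate shift (PQ learning). The equivalence is for learners with polynomial advice, and its positive direction is a uniform reduction. That reduction recovers the whole reasoning trace and needs no reward gap. It asks the base model to cover only one step at a time, and it tolerates shifted prompts and rare adversarial verifier errors. Hint-decreasing curricula need only ordinary PAC learning. The two curricula are therefore inequivalent, already for conjunctions, unless DNF formulas are efficiently learnable.

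## 1 Introduction

Reinforcement learning from a verifier learns little when the base model almost never solves the task. Curricula address this in two ways. *Depth-increasing* curricula begin with problems that need few reasoning steps (Parashar et al., 2025). *Hint-decreasing* curricula reveal part of a correct chain of thought (CoT) and gradually withdraw it (Liu et al., 2025).

Bu et al. (2025) analyzed both on a reasoning tree, the 2S-ART, in which each of $k$ steps selects one of $\Theta(d)$ tokens and applies a known operation. They obtained the same $\widetilde O(kd^2)$ sample bound for the two curricula, up to factors that depend on the reward gap between right and wrong selections. Much earlier, Rivest and Sloan (1988) showed that Boolean circuits can be taught gate by gate. In both works a step has only polynomially many candidates.

For richer steps there is an obstacle. At stage $\ell$ of a depth-increasing curriculum the learner must write the first $\ell-1$ tokens itself, and it is not told when they are wrong. A step learner that needs $M$ clean examples therefore needs the previous stage to have error about $1/M$. That in turn demands far more accuracy of the stage before, so the cost is multiplied at every level. This leads to our question:

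> *What must be true of a single reasoning step for a curriculum to make arbitrarily long chains of such steps efficiently learnable?*

The answer is that the step must be learnable **with abstention**, in the PQ model of Goldwasser et al. (2020). A PQ learner gets labeled examples from one distribution and unlabeled examples from another. It must usually answer on the first, and it must rarely answer wrongly on the second.

**Contributions.**

- We characterize the Boolean step classes for which depth-increasing curricula are efficient (Thm. 1). This also separates the two kinds of curricula (Cor. 2).
- We give a black-box algorithm that learns chains of any length from PQ learners for the steps, with polynomial overhead (Thm. 2). In contrast, maximizing the reward stage by stage can need exponentially many prompts, even with two candidates per step (Prop. 1).
- We turn any efficient curriculum learner into a PQ learner (Thm. 3). This uses no hardness assumption and no restriction on the learner's architecture or training method.

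Further related work, and the origins of the tools we use, are in App. A.

## 2 Theoretical Framework for Curriculum Post-Training on Reasoning Chains

**Preliminaries and Notations.** Prompts are strings $x\in\{0,1\}^d$ and tokens lie in a finite set $\mathcal Y$. A *context* for step $\ell$ is a tuple $c=(x,z_1,\dots,z_{\ell-1})$. The symbol $\bot$ denotes abstention. Running times include the time to evaluate the returned model. Every algorithm is stopped at its time bound, even on inputs that violate its assumptions.

**Definition 1 (Reasoning Chain).** A chain of length $k$ consists of known classes $\mathcal G_1,\dots,\mathcal G_k$ of maps from contexts to tokens, and unknown steps $g^\star_\ell\in\mathcal G_\ell$. Its correct trace is given by
$$z^\star_\ell(x)=g^\star_\ell\big(x,z^\star_{<\ell}(x)\big).$$
Let $\mathcal H=(\mathcal H_n)_{n\ge1}$, where $\mathcal H_n$ is a nonempty class of Boolean functions on $\{0,1\}^n$. An *$\mathcal H$-chain* has $\mathcal Y=\{0,1\}$ and
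$$g^\star_\ell(c)=\Phi_\ell\big(c,\;h_\ell(\phi_\ell(c))\big),$$
where the circuits $\Phi_\ell,\phi_\ell$ are known and $h_\ell\in\mathcal H_n$ is unknown. Its *size* $s$ is $d+n+k$ plus the total size of these circuits.

A step is *hidden* if $\Phi_\ell$ reads its last argument. Draw an edge $j\to\ell$ if the circuits of step $\ell$ read $z_j$. The *depth* $\Delta$ is the largest number of hidden steps on a directed path.

The binary 2S-ART is the case in which $\mathcal H$ consists of coordinate projections, $\phi_\ell$ lists the legal tokens, and $\Phi_\ell$ is the pretrained operation.

**Definition 2 (Curricula).** Let $D$ be an arbitrary target distribution of prompts, from which the learner can draw unlabeled samples.

- A query to stage $\ell$ of a *depth-increasing curriculum* draws a fresh prompt $x\sim D_\ell$. The learner may submit tokens $y$ for this prompt and receives the rewards $\mathbf 1\{y=v_\ell(x)\}$. The distributions $D_\ell$ and verifiers $v_\ell$ are arbitrary subject to
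$$\|D/D_\ell\|_\infty\le C,\qquad D_\ell(v_\ell\ne z^\star_\ell)\le\eta .$$
The curriculum is *exact* if $D_\ell=D$ and $v_\ell=z^\star_\ell$ for all $\ell$.
- A query to stage $\ell$ of a *hint-decreasing curriculum* draws a fresh $x\sim D$, reveals $z^\star_{\le k-\ell}(x)$, and rewards the token $z^\star_k(x)$.

Each prompt is checked at only one stage, as in the fine-tuning algorithms of Bu et al. (2025). Checking the same prompt at every stage would reveal its whole trace.

**Definition 3 (PQ Learning; Goldwasser et al., 2020).** A PQ learner for a class $\mathcal G$ receives $\alpha,\beta\in(0,1)$, independent examples $(c,g(c))$ with $c\sim P$, and independent unlabeled examples from $Q$. For all $P$, $Q$ and $g\in\mathcal G$, with probability at least $1-\beta$ it returns a map $G$ with values in $\mathcal Y\cup\{\bot\}$ such that
$$P(G=\bot)\le\alpha,\qquad Q\big(G\notin\{g,\bot\}\big)\le\alpha .$$

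A learner *with advice* also receives a string that depends only on its numerical parameters and is no longer than its running time. In polynomial time, this is the usual model of polynomial-size circuits.

**Theorem 1 (Characterization of Efficient Curricula).** *For every Boolean class $\mathcal H$, the following are equivalent for learners with advice.*

**(a)** *$\mathcal H$ has a PQ learner that runs in time $\mathrm{poly}(n,1/\alpha,1/\beta)$.*

**(b)** *There are a learner and a polynomial $p=p(s,C,1/\varepsilon,1/\delta)$ with the following property. For every $\mathcal H$-chain and every depth-increasing curriculum with $\eta\le1/p$, the learner runs in time $p$. With probability at least $1-\delta$, its model outputs the entire correct trace on a set of $D$-measure at least $1-\varepsilon$.*

**(c)** *For some constant $\kappa<1$ there is a learner that runs in time $2^{\kappa\Delta}\mathrm{poly}(s)$ and has the following property. For every $\mathcal H$-chain and every exact depth-increasing curriculum, it predicts $z^\star_k(x)$ on a fresh $x\sim D$ with overall probability at least $2/3$.*

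*The implication (a) $\Rightarrow$ (b) introduces no advice of its own.*

The implication (c) $\Rightarrow$ (b) says that any learner that beats the growth rate $2^\Delta$ can be upgraded to polynomial time. The upgraded learner also recovers the CoT and tolerates shifted prompts and verifier errors.

**Corollary 1 (Step Classes That Compose).** *Statement (b) holds without advice for parities. It also holds without advice for every class of polynomial VC dimension that has a polynomial-time empirical risk minimizer for arbitrary labels. A binary 2S-ART needs only $\mathrm{poly}(k,\log d,C,1/\varepsilon,1/\delta)$ prompts, for every $D$ and with no assumption on reward gaps.*

**Corollary 2 (The Two Curricula Differ).** *Hint-decreasing curricula learn all $\mathcal H$-chains in polynomial time if and only if $\mathcal H$ is PAC learnable in polynomial time. In particular, they do so for conjunctions. If depth-increasing curricula satisfy (c) for conjunctions, then DNF formulas are PAC learnable in polynomial time with advice.*

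The first sentence of Cor. 2 is the standard teacher-forcing argument (see Joshi et al., 2025). Learning DNF is hard if there are local pseudorandom generators with polynomial stretch (Daniely and Vardi, 2021). For learners with advice, the generators must be secure against circuits.

**Roadmap.** Sec. 2.1 shows that the natural algorithm fails. Secs. 2.2 and 2.3 give the two directions of Thm. 1. Complete proofs are in Apps. B–E.

### 2.1 Reward Maximization Compounds Errors

*Stage-wise reward maximization* freezes the steps chosen so far and draws $N$ prompts at stage $\ell$. It then picks the candidate step with the largest total reward, breaking ties uniformly at random.

**Proposition 1 (An Exponential Bottleneck within the Curriculum).** *For every $N\ge2$ there is a binary chain with $d,k=O(\log N)$, together with an exact depth-increasing curriculum, such that the following holds. Each step selects one of at most two context entries, and either copies it or XORs it into the previous token. With probability at least $0.9$, stage-wise reward maximization with $N$ prompts per stage has final accuracy below $0.53$.*

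*Proof Sketch.* The first stages make errors too rare to be seen. The correct later steps inherit these errors, so they earn less reward than slightly noisy shortcuts in the prompt. Combining shortcuts doubles the noise every three steps.

This is consistent with the bounds of Bu et al. (2025), since the prompts here are not uniform and the reward gaps are small.

### 2.2 Abstention Avoids the Exponential Bottleneck

We allow any token set and any step classes. The base model need only cover one step at a time:
$$\pi_{\rm ref}\big(z^\star_\ell(x)\mid x,z^\star_{<\ell}(x)\big)\ge 1/B\qquad\text{for all }x,\ell .$$
The uniform policy has $B=|\mathcal Y|$. The whole correct trace may have probability as small as $B^{-k}$.

A *model of length $\ell$* maps prompts to $\mathcal Y^\ell\cup\{\bot\}$. The model $F\wedge G$ outputs $G(x)$ if neither model abstains and $F(x)$ is a prefix of $G(x)$, possibly all of it. Otherwise it abstains.

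The routine $\mathrm{Fit}_\ell(P,Q,\alpha)$ of Lemma 3 runs the PQ learners for steps $1,\dots,\ell$. It takes $M(\alpha)$ prompts from $P$ with their traces, and $M(\alpha)$ unlabeled prompts from $Q$. The parameters $\alpha,\theta,R,N_0$ are set in App. C.

**Algorithm 1 (Replay and Abstain).** Let $F_0$ always output the empty trace. For $\ell=1,\dots,k$:

1. **Screen.** Let $P^0$ be $D$ conditioned on $F_{\ell-1}\ne\bot$, with traces supplied by $F_{\ell-1}$. Set $F'=F_{\ell-1}\wedge\mathrm{Fit}_{\ell-1}(P^0,D_\ell,\theta)$.
2. **Extend.** Let $P$ be $D_\ell$ conditioned on $F'\ne\bot$. To supply a trace for $x\sim P$, submit $\lceil B\ln(1/\theta)\rceil$ draws from $\pi_{\rm ref}(\cdot\mid x,F'(x))$. Append a rewarded token to $F'(x)$, or any token if none is rewarded. Set $G_0=\mathrm{Fit}_\ell(P,P,\alpha)$ and $F=F'\wedge G_0$.
3. **Replay.** For $r=1,\dots,R$, draw $N_0$ stage-$\ell$ prompts. Collect those on which $F$ answers and its last token gets reward $0$, and let $Q_r$ be their law. If fewer than $M(\alpha)$ are collected, leave this loop. Otherwise set $G_r=\mathrm{Fit}_\ell(P,Q_r,\alpha)$ and replace $F$ by $F\wedge G_r$.
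4. Set $F_\ell=F$.

Return $F_k$.

**Theorem 2 (Curriculum Post-Training with Abstention).** *Suppose each $\mathcal G_\ell$ has a PQ learner that uses at most $(A/(\alpha\beta))^q$ examples, where $A\ge1$ and $q$ is a constant. Let $\varepsilon,\delta\in(0,1/2]$ and $\Lambda=AkBC/(\varepsilon\delta)$. There is a constant $q'$, depending only on $q$, such that if $\eta\le\Lambda^{-q'}$, then with probability at least $1-\delta$,*
$$\Pr_{x\sim D}\big[F_k(x)=z^\star_{\le k}(x)\big]\ge1-\varepsilon .$$
*The algorithm visits each stage once, in increasing order. It uses $\Lambda^{O(1)}$ prompts, base-model samples and rewards, and makes $O(k^2\log\Lambda)$ calls to the step learners. It runs in polynomial time if they do.*

*Proof Sketch.* Abstentions are visible and only add up across stages. Wrong answers corrupt later training data, so they must be kept far rarer. A single PQ call cannot achieve this, because making it more accurate requires cleaner data.

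Replay resolves this circularity. It uses the failed prompts as *unlabeled* data for every step learner, without locating the faulty step. Each round at least halves the failure rate, down to the verifier's error level, and adds only $C\alpha$ to the abstention rate. The rate of wrong answers thus falls exponentially in $R$, while the cleanliness needed for training is only inverse polynomial in $R$.

### 2.3 Abstention Is Necessary

**Theorem 3 (Every Efficient Curriculum Learner Yields a PQ Learner).** *If statement (c) of Thm. 1 holds, then $\mathcal H$ has a polynomial-time PQ learner with advice. This remains true if the curriculum learner may choose the stage for each prompt after seeing that prompt.*

*Proof Sketch.* For $\xi=(x,y)\in\{0,1\}^n\times\{0,1\}$, let $w_h(\xi)=h(x)\oplus y$ indicate that $\xi$ is mislabeled. A prompt consists of $T$ blocks of $m$ such pairs $\xi_{t,i}$. Put $b_0=0$ and, for $t=1,\dots,T$, define the tokens
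$$a_{t,i}=b_{t-1}\oplus w_{h_t}(\xi_{t,i})\quad(i\in[m]),\qquad b_t=b_{t-1}\vee a_{t,1}\vee\dots\vee a_{t,m}.\tag{1}$$
This is an $\mathcal H$-chain of depth $T$ with final token $b_T$.

We choose the prompt distribution so that $\Pr[b_t=1]$ essentially doubles with $t$. Given $b_t=1$, the bit $b_{t-1}$ is then a fair coin. If the learner cannot predict this coin, it acts as a one-time pad on each stage $a_{t,i}$, and the curriculum says nothing more about $h_t$. A learner that predicts $b_T$ must therefore, at some level, tell correctly labeled pairs from partly mislabeled ones without help. A hybrid argument extracts this ability, the minimax theorem makes it hold on every instance, and boosting turns it into a PQ learner.

## 3 Conclusion, Limitation, and Future Work

A hint-decreasing curriculum is efficient when each step can be learned from clean examples. A depth-increasing curriculum requires, and only requires, that each step can be learned with abstention under covariate shift. Its failed prompts can then be used to learn where the model should stop trusting its own reasoning.

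The characterization is a worst-case statement over prompt distributions and known circuits. Its converse is nonuniform, and we do not know whether the advice can be removed. We assume a unique correct trace, we have not optimized the polynomials, and we do not analyze gradient dynamics. The masking in Eq. (1) also relies on each prompt being checked only once. We leave open the characterization when two tokens of each trace can be checked.

## Appendix A. Additional Related Work

**Theory of curricula in post-training.** Huang et al. (2026) and Barzilai et al. (2026) study how training on outcome rewards behaves on compositional tasks. Rajaraman et al. (2026a) treat general model classes, with a cost that includes the coverage coefficient of the whole trace. In our setting that coefficient can be $B^k$. Rajaraman et al. (2026b) need only coverage of short blocks. They consider a stationary semiautomaton whose oracle can be queried on instances built by the learner. Here the steps may differ and may read the whole context, and the learner cannot choose its prompts.

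**Hierarchical learning.** The closest precursor is Rivest and Sloan (1988). Their lessons are our exact curricula, and the idea of abstaining to stop errors from propagating is theirs. Their hypotheses must never answer wrongly, which can require exponentially many examples (Kivinen, 1990). For instance, a learner for indicators of single points that has seen only negative examples must abstain on every unseen point. That class is nevertheless covered by Cor. 1. Thm. 1 identifies the weaker guarantee that is both sufficient and necessary.

**PQ learning.** Kalai and Kanade (2021) proved that efficient PQ learning is equivalent to the reliable agnostic learning of Kalai et al. (2012). Thm. 1 therefore also characterizes curricula by that model. The link from conjunctions to DNF that we use in Cor. 2 appears in their paper.

**Tools.** Training against the current failures comes from boosting (Schapire, 1990), and Rajaraman et al. (2026a) use it for curricula. Vadhan (2017) turns learners into distinguishers. Our use of the minimax theorem follows the hard-core lemma (Impagliazzo, 1995), and Eq. (1) resembles masking against a single probe (Ishai et al., 2003). Lemma 6 is a dense-model argument (Reingold et al., 2008), and Klivans et al. (2026) also boost distinguishers into PQ learners. To our knowledge, the new ingredients are the error reduction on self-generated traces in Thm. 2 and the reduction in Lemma 4.

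## Appendix B. Auxiliary Lemmas

For a model $F$ of length $\ell$ and a prompt distribution $\mu$, write
$$\mathrm{miss}_\mu(F)=\mu(F\ne z^\star_{\le\ell}),\qquad \mathrm{wrong}_\mu(F)=\mu\big(F\notin\{z^\star_{\le\ell},\bot\}\big).$$

**Lemma 1 (Collecting Samples).** *If an event has probability at least $p$, then $\lceil8(M+\ln(1/\beta))/p\rceil$ independent draws contain at least $M$ occurrences of it, except with probability $\beta$.*

*Proof.* The count has mean $\mu\ge8(M+\ln(1/\beta))$. By the Chernoff bound, it falls below $\mu/2$ with probability at most $e^{-\mu/8}\le\beta$. ∎

Given which draws fall in the event, those draws are independent samples from the conditional law. All rejection sampling below is cut off at the budget of Lemma 1.

**Lemma 2 (From $\mathcal H$ to Steps).** *A PQ learner for $\mathcal H_n$ gives a PQ learner for the class $\{c\mapsto\Phi(c,h(\phi(c))):h\in\mathcal H_n\}$. The latter makes at most one call with parameters $(\alpha,\beta/2)$ and uses $\lceil\ln(2/\beta)/\alpha\rceil$ further examples. The same holds for PAC learners.*

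*Proof.* Call $c$ *open* if $\Phi(c,0)\ne\Phi(c,1)$. On other contexts the token is known, and we output it. On an open context the token reveals $h(\phi(c))$.

Draw $\lceil\ln(2/\beta)/\alpha\rceil$ labeled examples. If none is open, abstain on all open contexts. When $P(\text{open})>\alpha$, this case occurs with probability at most $\beta/2$.

Otherwise fix an open example $c_0$. Run the learner for $\mathcal H_n$ on fresh examples, passing $\phi(c)$ if $c$ is open and $\phi(c_0)$ if it is not, each with its revealed label. Use the image of $Q$ under $\phi$ as the test distribution, and let $G$ be the result. On open $c$, output $\Phi(c,G(\phi(c)))$, or $\bot$ if $G$ abstains. Every abstention or error of this rule is one of $G$.

For PAC learning, guess instead of abstaining. ∎

**Lemma 3 (From Steps to Traces).** *Under the hypothesis of Thm. 2, fix $\beta$ and let*
$$M(\alpha)=2k\big\lceil(3Ak^2/(\alpha\beta))^q\big\rceil .$$
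*For $\ell\le k$, a routine $\mathrm{Fit}_\ell(P,Q,\alpha)$ takes $M(\alpha)$ prompts from $P$ with their correct traces and $M(\alpha)$ prompts from $Q$. It makes $\ell$ calls to step learners. With probability at least $1-\beta$, it returns $G$ with $\mathrm{miss}_P(G)\le\alpha$ and $\mathrm{wrong}_Q(G)\le\alpha$.*

*Proof.* We learn rules $\hat g_1,\dots,\hat g_\ell$ in order, each from fresh data. The model $G$ applies them autoregressively and abstains if any of them does.

Let $P_j$ be the law of $(x,z^\star_{<j}(x))$ for $x\sim P$. Let $Q_j$ be the law of the context generated by $\hat g_1,\dots,\hat g_{j-1}$ for $x\sim Q$, with a fixed dummy context if they abstain. Run the $j$-th learner with training distribution $P_j$, test distribution $(P_j+Q_j)/2$, and parameters $(\alpha/(3k),\beta/k)$.

If it succeeds, it abstains with probability at most $\alpha/(3k)$ under $P_j$. It answers wrongly with probability at most $2\alpha/(3k)$ under each of $P_j$ and $Q_j$. Hence
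$$P_j(\hat g_j\ne g^\star_j)\le\alpha/k,\qquad Q_j\big(\hat g_j\notin\{g^\star_j,\bot\}\big)\le\alpha/k .$$
Both claims follow from a union bound over the first step at which $G$ leaves the correct trace. ∎

## Appendix C. Proof of Theorem 2

**Step 0 (parameters).** For an integer $R\ge1$, set
$$\tau=2^{-R},\qquad \beta=\frac{\delta}{4k(R+2)},\qquad \alpha=\frac{\varepsilon}{2Ck(R+1)},\qquad \theta=\frac{\alpha\beta}{5C\,M(\alpha)},$$
and $N_0=\lceil8(M(\alpha)+\ln(1/\beta))/\tau\rceil$. Choose the least $R$ for which
$$8Ck\,M(\theta)\,\tau\le\theta\beta.\tag{2}$$
The quantity $8CkM(\theta)/(\theta\beta)$ is at most $(\Lambda R)^{O(1)}$, with an exponent that depends only on $q$. So such an $R$ exists, and $R\le q'\log_2\Lambda$ for a constant $q'$. Consequently
$$\eta\le\Lambda^{-q'}\le\tau\le\theta\le\alpha\le\frac{\varepsilon}{2k}.$$

**Step 1 (invariant).** We show by induction that, outside the failure events named below,
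$$\mathrm{miss}_D(F_\ell)\le\frac{\ell\varepsilon}{k},\qquad \mathrm{wrong}_D(F_\ell)\le4C\tau\ell.\tag{3}$$
This is trivial for $\ell=0$. Assume it for $\ell-1$.

We analyze each call to Fit conditionally on the past. Its prompts are fresh samples from the stated distributions. If all supplied traces are correct, the call coincides with a call that is given the correct traces of the same prompts. Thus Lemma 3 applies, with an additional failure probability equal to the chance that some supplied trace is wrong.

**Step 2 (screening).** By (3), $D(F_{\ell-1}\ne\bot)\ge1/2$. Each supplied trace is therefore wrong with probability at most $8Ck\tau$. By (2), all $M(\theta)$ traces are correct except with probability $\beta$. Lemma 3 then gives
$$\mathrm{miss}_D(F')\le\frac{(\ell-1)\varepsilon}{k}+\theta\le\frac12,\qquad \mathrm{wrong}_{D_\ell}(F')\le\theta.\tag{4}$$

**Step 3 (training data for the new step).** Coverage and (4) give $D_\ell(F'\ne\bot)\ge1/(2C)$. A trace supplied for $x\sim P$ can be wrong only if the prefix is wrong, or the verifier is wrong, or the base model misses the correct token after a correct prefix. These events have total probability at most
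$$2C\theta+2C\eta+\theta\le5C\theta\le\beta/M(\alpha).$$
So each remaining call in this stage receives only correct traces, except with probability $\beta$. Outside the failure events,
$$\mathrm{miss}_P(G_r)\le\alpha\quad(r\ge0),\qquad \mathrm{wrong}_{Q_r}(G_r)\le\alpha\quad(r\ge1).\tag{5}$$

**Step 4 (misses add).** If $F'(x)\ne\bot$, then $D(x)\le CD_\ell(x)\le CP(x)$. Also, $F_\ell(x)$ is correct whenever $F'(x)$ and all the $G_r(x)$ are correct. By (4) and (5),
$$\mathrm{miss}_D(F_\ell)\le\frac{(\ell-1)\varepsilon}{k}+\theta+(R+1)C\alpha\le\frac{\ell\varepsilon}{k}.$$

**Step 5 (wrong answers contract).** Let $E_r$ be the set of prompts on which $F$, after $r$ replay rounds, answers with a last token different from $v_\ell(x)$. Put $e_r=D_\ell(E_r)$. Then $Q_r$ is $D_\ell$ conditioned on $E_{r-1}$.

We have $E_r\subseteq E_{r-1}$, because a round only replaces answers by abstentions. If $x\in E_r$ and $v_\ell(x)=z^\star_\ell(x)$, then $G_r(x)$ is a wrong trace. By (5),
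$$e_r\le\eta+\alpha e_{r-1}\le\eta+e_{r-1}/2 .$$
Hence $e_R\le2\eta+2^{-R}\le3\tau$. By Lemma 1, a round with $e_{r-1}\ge\tau$ leaves the loop with probability at most $\beta$. Excluding such premature exits, the final failure rate is at most $3\tau$ however the loop ends.

So $F_\ell$ answers with an incorrect last token with probability at most $3\tau+\eta\le4\tau$ under $D_\ell$, and at most $4C\tau$ under $D$. Whenever $F_\ell$ answers, its prefix equals $F_{\ell-1}(x)$. Therefore
$$\mathrm{wrong}_D(F_\ell)\le\mathrm{wrong}_D(F_{\ell-1})+4C\tau,$$
which completes the proof of (3).

**Step 6 (probability and cost).** Each stage attempts at most $R+2$ calls to Fit. Each attempt has at most four failure events: exhausted rejection sampling, a wrong supplied trace, failure of Lemma 3, and a premature exit. Each has probability at most $\beta$ given no failure in earlier attempts. The total is at most $4k(R+2)\beta=\delta$.

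The acceptance rates for $P^0$ and $P$ are at least $1/(2C)$, and $M(\alpha)$, $M(\theta)$ and $N_0$ are all $\Lambda^{O(1)}$. There are at most $k^2(R+2)$ calls to step learners. Evaluating any of the models requires evaluating each learned rule at most once. This proves the resource bounds. ∎

## Appendix D. Proof of Theorem 3

Fix $n$ and $\gamma\in(0,1/2]$, and let $\Omega=\{0,1\}^n\times\{0,1\}$. A *$\gamma$-instance* is a triple $(h,P,Q)$, where $h\in\mathcal H_n$ and $P,Q$ are distributions on $\Omega$ with
$$P(w_h=1)=0,\qquad Q(w_h=1)\ge\gamma .$$
A *detector* is a function $\mathrm{Det}:\Omega^J\times\Omega^J\times\Omega\to[0,1]$. Its *advantage* on the instance is
$$\mathbb E_{S\sim P^J,\,S'\sim Q^J}\Big[\mathbb E_{\xi\sim Q}\,\mathrm{Det}(S,S',\xi)-\mathbb E_{\xi\sim P}\,\mathrm{Det}(S,S',\xi)\Big].$$

Let $\mathcal L$ be the learner in (c). We allow it to see a prompt, name one stage, and receive the correct token of that stage. This determines all rewards at that stage. An unlabeled prompt is a query whose answer is ignored.

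Take the chain (1) with $m=\lceil T/\gamma\rceil$. On this chain $\mathcal L$ has a time bound $N\le2^{\kappa T}\mathrm{poly}(n,T,1/\gamma)$, so it uses at most $N$ training prompts. Since $\kappa<1$, we can choose $T=O(\log(n/\gamma))$ with
$$N+1\le2^T/24.\tag{6}$$
Set $J=m(N+1)$ and $\sigma=1/(24TJ)$. Then $N$, $J$ and $1/\sigma$ are all $\mathrm{poly}(n/\gamma)$.

**Lemma 4 (Detection on Average).** *For every finitely supported distribution $\mu$ on $\gamma$-instances, some deterministic Boolean circuit of size $\mathrm{poly}(n/\gamma)$ is a detector whose average advantage under $\mu$ is at least $2\sigma$. The size bound does not depend on $\mu$.*

*Proof.* Draw instances $(h_t,P_t,Q_t)$, for $t\in[T]$, independently from $\mu$.

**Step 1 (the prompt distribution).** For each prompt, draw independent fair bits $u_T,r_1,\dots,r_T$, and set
$$u_{t-1}=u_t\,r_t\qquad(t=T,\dots,1).$$
Draw the $m$ entries of block $t$ independently, from $Q_t$ if $u_t=1$ and from $P_t$ if $u_t=0$.

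The sequence $u_0,\dots,u_T$ is nondecreasing. Eq. (1) gives $b_t=b_{t-1}\vee\bigvee_iw_{h_t}(\xi_{t,i})$, and a block with $u_t=0$ has no mislabeled entry. Hence $b_t=u_t$ for all $0\le t\le T$, unless $u_0=1$ or the first block with $u_t=1$ has no mislabeled entry. These exceptions have total probability at most
$$2^{-T-1}+(1-\gamma)^m\le2^{1-T}.\tag{7}$$

**Step 2 (hybrids).** For $0\le j\le T$, experiment $\mathsf E_j$ generates $N$ training prompts and one test prompt as above, except that each block $t\le j$ is drawn from $P_t$ regardless of $u_t$. It runs $\mathcal L$, answering
$$u_{t-1}\oplus w_{h_t}(\xi_{t,i})\ \text{ at stage }a_{t,i},\qquad u_t\ \text{ at stage }b_t .$$
It outputs $1$ if $\mathcal L$ predicts the bit $u_T$ of the test prompt. Let $p_j$ be the probability of this, including the draw of the instances.

By (6) and (7), $\mathsf E_0$ coincides with a run on an exact curriculum except with probability $1/12$. So $p_0\ge2/3-1/12=7/12$. In $\mathsf E_T$, the test bit $u_T$ is independent of everything that $\mathcal L$ sees, so $p_T\le1/2$. Fix $j\in[T]$ with
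$$p_{j-1}-p_j\ge\frac1{12T}.$$

**Step 3 (removing $h_j$).** In both $\mathsf E_{j-1}$ and $\mathsf E_j$, change the answer at each stage $a_{j,i}$ to $u_{j-1}$. We claim that this changes neither $p_{j-1}$ nor $p_j$.

Condition on the instances. For one training prompt, condition also on all its blocks and on $u_j,\dots,u_T$. In both experiments, the blocks below $j$ do not depend on the latent bits, and the other blocks depend on them only through $u_j,\dots,u_T$. So $r_j$ is still a fair bit.

- If $u_j=1$, the old answer $r_j\oplus w_{h_j}(\xi_{j,i})$ and the new answer $r_j$ are both fair bits.
- If $u_j=0$, then $u_{j-1}=0$ and block $j$ comes from $P_j$, so both answers are $0$.

Thus, for every stage, the law of the answer given the prompt is unchanged. Prompts and their latent bits are independent across queries given the instances, and each prompt receives only one answer. The claim follows.

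**Step 4 (the detector).** The two modified experiments use the $j$-th instance only through the $J$ entries of block $j$ in the $N+1$ prompts. Number these entries $1,\dots,J$. Call an entry *active* if its prompt has $u_j=1$. Inactive entries come from $P_j$ in both experiments. Active entries come from $Q_j$ in $\mathsf E_{j-1}$ and from $P_j$ in $\mathsf E_j$. There is no other difference.

On input $(S,S',\xi)$, choose $\iota\in[J]$ uniformly. Fill entry $e$ with $S'_e$ if it is active and $e>\iota$, with $\xi$ if it is active and $e=\iota$, and with $S_e$ otherwise. Generate the rest of the modified experiment internally and return its output. By telescoping over $\iota$, the average advantage is
$$\frac{p_{j-1}-p_j}{J}\ge2\sigma .$$

The internal random choices are $\iota$, the latent bits, the other blocks together with their values $w_{h_t}$, and the coins of $\mathcal L$. They are independent of the $j$-th instance and of the input. Some fixed value of them therefore preserves the bound. That value has polynomial length, and hardwiring it along with the advice of $\mathcal L$ gives the circuit. ∎

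**Lemma 5 (Detection on Every Instance).** *Some detector computed by a circuit of size $\mathrm{poly}(n/\gamma)$ has advantage at least $\sigma$ on every $\gamma$-instance.*

*Proof.* Let $\mathcal C$ be the finite set of Boolean circuits within the size bound of Lemma 4. Each instance gives a vector of advantages in $[-1,1]^{\mathcal C}$. By Lemma 4 and continuity, every point in the closed convex hull of these vectors has a coordinate that is at least $2\sigma$. The minimax theorem gives a distribution on $\mathcal C$ whose expected advantage is at least $2\sigma$ on every instance.

Draw $O(Jn/\sigma^2)$ circuits independently from this distribution. There are $2^{(2J+1)(n+1)}$ inputs. By Hoeffding's inequality and a union bound, with positive probability the average of the drawn circuits is within $\sigma/2$ of its expectation on every input. Such an average has advantage at least $\sigma$ on every instance. ∎

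This circuit is the only advice that we use.

**Lemma 6 (From Detection to Flagging).** *Let $P,Q$ be distributions on $\Omega$, and let $h\in\mathcal H_n$ satisfy $P(w_h=1)=0$. Given the detector of Lemma 5 and samples from $P$ and $Q$, one can compute in time $\mathrm{poly}(n,1/\gamma,1/\beta)$ a function $\rho:\Omega\to[0,1]$ such that, with probability at least $1-\beta$,*
$$\mathbb E_P[\rho]\le2\gamma,\qquad \mathbb E_Q[(1-\rho)w_h]\le\gamma .$$

*Proof.* Let $\lambda=\gamma^2\sigma/16$, and let $\mathrm{clip}$ denote projection onto $[0,1]$. We maintain a function $f:\Omega\to\mathbb R$, initially zero, and put $\rho=\mathrm{clip}\circ f$. For $g:\Omega\to[0,1]$, define
$$\Gamma(g)=\mathbb E_P[\rho g]-\gamma\,\mathbb E_Q[(1-\rho)g].$$

**Step 1 (the algorithm).** Each round forms a list of candidates $g$. The list contains the constant function $1$ and $O(\sigma^{-1}\log(1/(\lambda\beta)))$ functions $\mathrm{Det}(S,S',\cdot)$. For each of these, $S$ and $S'$ are fresh samples from $P'\propto\rho P$ and $Q'\propto(1-\rho)Q$. They are obtained by rejection sampling, with a budget sufficient for acceptance rate $\gamma^2/2$. A candidate is dropped if the budget runs out.

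Estimate each $\Gamma(g)$ to within $\lambda$. If some estimate $\hat\Gamma(g)$ has magnitude at least $3\lambda$, replace $f$ by $f-\lambda\,\mathrm{sign}(\hat\Gamma(g))\,g$ and start a new round. Otherwise return $\rho$. We stop after $\lceil\lambda^{-2}\rceil$ rounds in any case.

With polynomial sample sizes, the following hold in all rounds with probability at least $1-\beta$.

1. All estimates are accurate to within $\lambda$.
2. If both acceptance rates are at least $\gamma^2/2$ and $(h,P',Q')$ is a $\gamma$-instance, then some candidate has $\mathbb E_{Q'}g-\mathbb E_{P'}g\ge\sigma/2$.

The first follows from Hoeffding's inequality. For the second, the difference is at most $1$ and has mean at least $\sigma$. So each sampled candidate reaches $\sigma/2$ with probability at least $\sigma/2$. Assume both properties from now on.

**Step 2 (termination).** Let $\psi(t)=\int_0^t\mathrm{clip}(u)\,du$, and define
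$$\Psi(f)=\mathbb E_P[\psi(f)]+\gamma\,\mathbb E_Q[\psi(f)-f].$$
We have $\Psi(0)=0$. Since $\psi(t)\ge0$ and $\psi(t)-t\ge-1/2$, we also have $\Psi\ge-\gamma/2$. The derivative of $\psi$ is $1$-Lipschitz, so
$$\Psi(f\pm\lambda g)\le\Psi(f)\pm\lambda\Gamma(g)+\lambda^2 .$$
At each update $|\Gamma(g)|\ge2\lambda$ and the estimated sign is correct, so $\Psi$ falls by at least $\lambda^2$. There are therefore at most $\gamma/(2\lambda^2)$ updates, and the algorithm returns before the cutoff. In its last round, every candidate has $|\Gamma(g)|<4\lambda$.

**Step 3 (the guarantees).** In the last round, put $W_P=\mathbb E_P[\rho]$ and $W_Q=\gamma\,\mathbb E_Q[1-\rho]$. The constant candidate gives $|W_P-W_Q|<4\lambda$. Hence $W_P\le\gamma+4\lambda\le2\gamma$, which is the first claim.

Suppose that $\mathbb E_Q[(1-\rho)w_h]>\gamma$. Then $\mathbb E_Q[1-\rho]>\gamma$, so $W_Q>\gamma^2$ and $W_P\ge\gamma^2/2$. Thus both acceptance rates are at least $\gamma^2/2$. Moreover $P'(w_h=1)=0$ and $Q'(w_h=1)>\gamma$. Property 2 now gives a candidate with
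$$-\Gamma(g)=W_Q\,\mathbb E_{Q'}g-W_P\,\mathbb E_{P'}g\ \ge\ \frac{W_Q\sigma}{2}-|W_P-W_Q|\ >\ \frac{\gamma^2\sigma}{2}-4\lambda=4\lambda .$$
This contradicts Step 2. ∎

**Proof of Theorem 3.** Consider a PQ problem with target $h$, training distribution $P_0$ and test distribution $Q_0$. Take $\gamma=1/\lceil4/\alpha\rceil$. Let $P$ be the law of $(x,h(x))$ for $x\sim P_0$. Let $Q$ be the law of $(x,y)$ for $x\sim Q_0$ and an independent fair bit $y$. Both can be sampled, so Lemma 6 gives a function $\rho$.

Let $G(x)$ be the least $y$ with $\rho(x,y)\le1/2$, or $\bot$ if there is none. Markov's inequality gives
$$P_0(G=\bot)\le P(\rho>1/2)\le4\gamma\le\alpha .$$
If $G(x)$ is wrong, then $\rho(x,1-h(x))\le1/2$. The random label in $Q$ equals $1-h(x)$ with probability $1/2$. Hence
$$Q_0\big(G\notin\{h,\bot\}\big)\le2\,Q(w_h=1,\ \rho\le1/2)\le4\,\mathbb E_Q[(1-\rho)w_h]\le\alpha .\qquad∎$$

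## Appendix E. Proofs of the Remaining Statements

**Proof of Theorem 1.** For (a) $\Rightarrow$ (b), apply Lemma 2 and Thm. 2, with $A=\mathrm{poly}(n)$ and the uniform base policy, for which $B=2$. For (b) $\Rightarrow$ (c), take $C=1$ and $\varepsilon=\delta=1/6$. Thm. 3 is (c) $\Rightarrow$ (a). ∎

**Proof of Corollary 1.** Parities have a polynomial-time PQ learner (Kalai and Kanade, 2021). A Boolean class of VC dimension $V$ has a PQ learner that uses $\mathrm{poly}(V,1/\alpha,1/\beta)$ examples and runs in polynomial time given an empirical risk minimizer (Goldwasser et al., 2020). Apply Lemma 2 and Thm. 2.

A 2S-ART step has at most $d+k$ candidates, so $V\le\log_2(d+k)$. Empirical risk is minimized by enumeration. ∎

**Proof of Corollary 2.** The first hint-decreasing stage reveals $k-1$ tokens, and one reward reveals the last. If $\mathcal H$ is PAC learnable, use Lemma 2 to learn each step on its correct contexts, with error $\varepsilon/k$ and failure probability $\delta/k$. A union bound over the first wrong step gives error at most $\varepsilon$. Conversely, PAC learning $\mathcal H$ is a special case with $k=1$.

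Suppose now that (c) holds for conjunctions. By Thm. 3 they have a PQ learner with advice. Let $h_1\vee\dots\vee h_r$ be a DNF. If one label is rare, a constant hypothesis suffices. Otherwise we can sample from the laws $P$ and $Q$ of its negative and positive examples.

Run the PQ learner with training distribution $P$, all labels $0$, test distribution $(P+Q)/2$, and parameters $(\varepsilon/(3r),\delta/r)$. This one run is a valid run for each target $h_i$. So with probability at least $1-\delta$, its output $G$ meets the guarantee for all of them. Then
$$P(G\ne0)\le\varepsilon,\qquad Q(G=0)\le\sum_{i=1}^rQ(G=0,\ h_i=1)\le\varepsilon .$$
Predicting $0$ exactly when $G=0$ therefore learns the DNF. ∎

**Proof of Proposition 1.** The prompt contains a fair bit $x_0$ and several copies of it, each corrupted independently. Say that a bit has *noise $\nu$* if it differs from its intended value with probability $(1-e^{-\nu})/2$, which is at most $\nu/2$. Noise adds when bits with independent errors are XORed. Let $K$ be a large odd constant, and put $\lambda=K/(24N)$.

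**Step 1 (unseen errors).** Each of the first $K$ steps copies either $x_0$, which is the correct choice, or its own decoy copy of noise $1/N$. With probability at least $1/2$ the two agree on all $N$ prompts. So each step independently picks its decoy with probability at least $1/4$.

The next $K$ steps have one candidate each and compute the XOR $y_0$ of the first $K$ tokens. Its correct value is $x_0$. Except with probability $e^{-K/32}$, at least $K/8$ decoys were picked. The learned $y_0$ then has noise between $3\lambda$ and $24\lambda$.

**Step 2 (amplification).** Let $T\ge0$ be least with $2^T\lambda\ge1$. For $t=1,\dots,T$, append a block of three steps: a copy step followed by two XOR steps. Each selects either $y_{t-1}$, which is the correct choice, or its own decoy of noise $\nu=2^t\lambda<2$. Call the third token $y_t$. Its correct value is again $x_0$. If all three decoys are picked, its learned value has noise $3\nu$.

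Suppose Step 1 went as described and only decoys have been picked since. Then the learned $y_{t-1}$ has noise $\nu'\in[3\nu/2,12\nu]$. At any step of block $t$, the earlier steps of that block contribute independent noise $\nu''\le2\nu$. On one prompt, let $X\in\{-1,0,1\}$ be the decoy's reward minus the correct candidate's reward. Then
$$\mathbb EX=\tfrac12e^{-\nu''}\big(e^{-\nu}-e^{-\nu'}\big)\ge\frac{e^{-7}\nu}{4},\qquad \mathbb EX^2\le\frac{\nu+\nu'}{2}\le7\nu .$$
By Bernstein's inequality, the decoy fails to win strictly with probability at most $e^{-c_0N\nu}$, for an absolute constant $c_0>0$.

**Step 3 (conclusion).** Since $N\nu=2^tK/24$, all the exceptional events together have probability at most
$$e^{-K/32}+3\sum_{t\ge1}e^{-c_02^tK/24}.$$
This is below $0.1$ for large $K$. Outside these events, the learned $y_T$ has noise at least $3\cdot2^T\lambda\ge3$. Its accuracy is then at most $(1+e^{-3})/2<0.53$. Finally, $d=1+K+3T$ and $k=2K+3T$ are both $O(\log N)$. ∎
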